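# A sharp anisotropy condition for stationarity in the mesh adaptive direct search algorithm with dynamic scaling

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem of mesh adaptive direct search (MADS) with dynamic scaling assumes that the refining directions turn out to be dense. We replace this assumption by a deterministic rule that selects one poll point inside the frame. With this rule and any search step, every direction is refining at every refined point where the largest mesh size becomes negligible relative to the smallest poll size. For a locally Lipschitz objective, such a point is Clarke stationary if it is feasible and its hypertangent cone is nonempty. On nested meshes, the cone condition is unnecessary for finite unions of rational polyhedra. For the standard mesh, an anisotropy bound $\Delta_{\min}\ge\varphi(\Delta_{\max})$ with $\varphi$ nondecreasing allows some poll rule to guarantee stationarity if and only if $\varphi(t)/t^2\to\infty$ as $t\downarrow0$. The published update rule misses this condition: with a two-point search step, it converges to a nonstationary point of a strongly convex quadratic program, whatever the poll directions. Selecting several poll points gives optimality conditions stronger than Clarke's.

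## 1 Introduction

The mesh adaptive direct search (MADS) algorithm for blackbox optimization owes its convergence properties to the poll, which evaluates a few mesh points in a shrinking frame around the incumbent solution (Audet and Dennis 2006). Audet et al. (2016) give each variable its own mesh size and poll size, so that the frame adapts to the scaling of the problem. Their main result, Theorem 6.5, concerns a feasible refined point near which the objective is Lipschitz and at which the hypertangent cone is nonempty. It states that this point is Clarke stationary *if its refining directions are dense in the unit sphere*.

Density is a property of the outcome of the run, since only the directions used at unsuccessful iterations near the point are counted. It remains a hypothesis in recent analyses (Audet et al. 2025). The isotropic LTMADS and ORTHOMADS instances (Audet and Dennis 2006; Abramson et al. 2009) tie their directions to the mesh index. This gives density over the unsuccessful iterations as a whole, but such a property need not pass to each of several refined points (Audet et al. 2024, Sect. 4.1). Almost sure results are available for randomized methods with sufficient decrease and a single step size (Dzahini and Wild 2024; Palmieri et al. 2026), while too few random directions cause failure with positive probability (Huang and Zhang 2026). Dynamic scaling adds an obstacle of its own: a very thin frame may contain no mesh point in the cone of descent directions.

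A different remedy is to keep sampling a ball of fixed radius. The covering step of Audet et al. (2024) produces local minimizers when the objective is lower semicontinuous and its continuity sets lie in the closures of their interiors. The random step of Greenstein and Hallak (2026) almost surely produces directionally stationary points on a convex set whose affine hull is known. Where they apply, these conclusions are stronger than ours. They come from search steps at a nonvanishing distance, and they leave open what the poll itself can guarantee.

The present work answers this question for MADS with dynamic scaling.

- A deterministic choice of one poll point makes refining *every direction that the frames can represent in the limit*, at every refined point (Theorem 2.3). The search, the other poll points and the scaling decisions are arbitrary.
- When the largest mesh size becomes negligible relative to the smallest poll size, this removes the density hypothesis from Theorem 6.5. On nested meshes it also removes the constraint qualification for finite unions of rational polyhedra, which may be hidden and have no interior (Theorem 2.4).
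- The bounds on the anisotropy that permit such a guarantee are characterized exactly (Theorem 4.1). The update rule of Audet et al. (2016) does not permit it (Proposition 4.2).
- With several selected points, the conclusion is stronger than Clarke stationarity (Theorem 2.5).

The main idea is to list all pairs formed by a location and a direction, and to poll the first applicable pair that has not yet been used at an unsuccessful iteration. This is a standard way of meeting countably many requirements. Reusing a direction until it fails goes back to LTMADS and ORTHOMADS, and making the choice depend on the location is an idea of the covering step.

Section 2 describes the algorithm and states the convergence results, whose proofs are in the appendix. Section 3 gives three implementations. Section 4 establishes the limits of the poll, and Sect. 5 concludes.

**Notation** The superscript $k$ is the iteration number and $\|\cdot\|$ is the Euclidean norm. The subscripts $\min$ and $\max$ denote the smallest and largest components of a vector.

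Let $x\in\Omega$. The hypertangent cone $T^H_\Omega(x)$ consists of the vectors $v$ such that $y+tw\in\Omega$ for all $y\in\Omega$ near $x$, all $w$ near $v$ and all small $t>0$. The Clarke tangent cone $T^{Cl}_\Omega(x)$ consists of the vectors $v$ such that, whenever $y^\ell\to x$ in $\Omega$ and $t^\ell\downarrow0$, there are $v^\ell\to v$ with $y^\ell+t^\ell v^\ell\in\Omega$. The point $x$ is Clarke stationary if

$$f^\circ(x;v)=\limsup_{\substack{y\to x,\ t\downarrow0\\ y\in\Omega,\ y+tv\in\Omega}}\frac{f(y+tv)-f(y)}{t}\ \ge\ 0\qquad\text{for all }v\in T^{Cl}_\Omega(x).$$

The symbol $\partial$ denotes the limiting subdifferential (Rockafellar and Wets 1998, Definition 8.3).

## 2 MADS with dynamic scaling and queued polling

The problem is

$$\min_{x\in\Omega}f(x),\tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $\Omega\subseteq\mathbb R^n$. The extreme barrier function $f_\Omega$ equals $f$ on $\Omega$ and $+\infty$ elsewhere. Each variable is measured in units of its initial poll size, so that $\Delta^0=(1,\dots,1)$.

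### 2.1 High-level description

Iteration $k$ starts with an incumbent $x^k\in\Omega$, the finite set $V^k$ of previously evaluated points, a mesh size vector $\delta^k$ and a poll size vector $\Delta^k$, with $0<\delta^k_j\le\Delta^k_j$. The mesh and the set of steps inside the frame are

$$M^k=V^k+\operatorname{diag}(\delta^k)\mathbb Z^n,\qquad S^k=\{s\in\operatorname{diag}(\delta^k)\mathbb Z^n:\ s\ne0,\ |s_j|\le\Delta^k_j\text{ for all }j\}.$$

The optional SEARCH evaluates finitely many points of $M^k$. If it fails, the POLL examines a set $P^k\subseteq x^k+S^k$. The iteration is successful if it finds a point $x^{k+1}$ with $f_\Omega(x^{k+1})<f(x^k)$. Otherwise $x^{k+1}=x^k$. Thus, with $U$ the set of unsuccessful iterations,

$$f_\Omega(x)\ge f(x^k)\qquad\text{for all }k\in U\text{ and }x\in P^k.\tag{2}$$

In Audet et al. (2016), the sizes are determined by mesh indices $r^k\in\mathbb Z^n$, with $r^0=0$, and by numbers $\beta_j>1$ with rational squares:

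$$\Delta^k_j=(\beta_j)^{r^k_j},\qquad\delta^k_j=\frac{(\min\{1,\Delta^k_j\})^2}{\sqrt n}.\tag{3}$$

Every index decreases strictly after a failure, and none decreases after a success. It is also required that, along any subsequence,

$$\Delta^k_{\min}\to0\quad\Longrightarrow\quad\Delta^k_{\max}\to0.\tag{4}$$

The theorems of this section use neither (3) nor (4).

### 2.2 Resolved points and patterns

**Definition 2.1** A *refining sequence* is an infinite set $K\subseteq U$ along which $\delta^k\to0$ and $x^k$ converges. Its limit $x^*$ is a *refined point*. This point is *resolved* if, along at least one refining sequence with limit $x^*$,

$$\delta^k_{\max}/\Delta^k_{\min}\to0.\tag{5}$$

The meshes are *nested* if $\delta^k_{\max}/\delta^k_j$ is an integer for all $j$ and $k$.

The meshes (3) are nested for the standard choice $\beta_j=2$. The next definition distinguishes what the frames offer from what the poll uses.

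**Definition 2.2** A *pattern* of length $p$ is a list $Z=(z_1,\dots,z_p)$ of nonzero vectors of $\mathbb R^n$. It is *attainable* at $x^*$ if, along some refining sequence with limit $x^*$, there are positive scalars $t^k\to0$ and steps $s^k_i\in S^k$ such that $s^k_i/t^k\to z_i$ for each $i$. It is *polled* at $x^*$ if these can be chosen with $x^k+s^k_i\in P^k$ for all $i$ and $k$. In both cases we add the word *exactly* when $s^k_i=t^kz_i$.

A unit vector $v$ is a *refining direction* at $x^*$ if the pattern $(v)$ is polled at $x^*$. Under (3), all poll steps tend to zero along a refining sequence, so this is the usual notion.

### 2.3 The queue of tests

A *test* is a quadruple $(y,Z,\varepsilon,\eta)$, where $y\in\mathbb Q^n$, $Z=(z_1,\dots,z_p)$ is a pattern of rational vectors, $\varepsilon>0$ is rational and $\eta\in\{0,\varepsilon\}$. Fix any enumeration $\tau_0,\tau_1,\dots$ of the tests.

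Fix also a nondecreasing sequence of positive integers $m^k$, with limit $m\le\infty$. It bounds the number of poll points that the rule may select. The basic choice is $m^k=1$.

A test is *applicable* at iteration $k$ if

$$p\le m^k,\qquad\|x^k-y\|_\infty\le\varepsilon,\qquad\delta^k_{\max}\le\varepsilon,$$

and there are $t\in(0,\varepsilon]$ and $s_1,\dots,s_p\in S^k$ with

$$\|s_i-tz_i\|_\infty\le\eta t,\qquad i=1,\dots,p.\tag{6}$$

The set $S^k$ is finite and (6) is a system of linear inequalities in $t$. Deciding applicability is therefore a finite computation that does not call the blackbox.

### 2.4 The modified algorithm

> **Algorithm 1: MADS with dynamic scaling and queued polling**
>
> Declare all tests open. For $k=0,1,2,\dots$:
>
> - OPTIONAL SEARCH: Evaluate finitely many points of $M^k$.
> - POLL, if the search fails: Select the first test among $\tau_0,\dots,\tau_k$ that is open and applicable, if there is one, and include in $P^k$ the points $x^k+s_i$ for one solution of (6). Complete $P^k$ freely in $x^k+S^k$. Evaluate it in any order, possibly stopping at the first success.
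> - UPDATE: If the iteration is unsuccessful, close the selected test. Choose $\delta^{k+1}$ and $\Delta^{k+1}$.

In MADS, the poll steps are completed into a positive spanning set, although our proofs do not need this. For $m=1$, a poll of $2n$ points need not be enlarged: exchange the selected step for a suitable member of a basis of steps, and poll the new basis and its negative.

The first result requires no assumption on $f$ or $\Omega$.

**Theorem 2.3** *Let $x^*$ be a refined point of Algorithm 1. Every pattern of length at most $m$ that is attainable at $x^*$ is polled at $x^*$. Every rational pattern of length at most $m$ that is exactly attainable is exactly polled. If $x^*$ is resolved, then every unit vector is a refining direction at $x^*$.*

Thus one selected point yields all the limit directions that the entire frames of the run contain.

Call $\Omega$ *rational polyhedral near $x^*$* if it coincides near $x^*$ with a finite union of sets $\{x:Ax\le b\}$ whose matrices $A$ are rational. The main result is the following.

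**Theorem 2.4** *Let $x^*\in\Omega$ be a resolved refined point of Algorithm 1, with any $m\ge1$, and let $f$ be Lipschitz near $x^*$. Then $x^*$ is Clarke stationary for (1) in each of the following cases:*

*(i) $T^H_\Omega(x^*)\ne\emptyset$;*

*(ii) the meshes are nested and $\Omega$ is rational polyhedral near $x^*$.*

Case (ii) covers linear equalities with rational coefficients, cardinality constraints and complementarity between variables. None of them has to be known to the algorithm. Rationality cannot be dropped: with $V^0=\{x^0\}$ and the meshes (3), a line of irrational slope through $x^0\in\mathbb R^2$ contains no other mesh point.

Larger values of $m$ strengthen the conclusion. For $n\ge2$ and finite $m\ge n+1$, define

$$\theta_m=\min_{u_1,\dots,u_m}\ \max_u\ \min_i\ \angle(u,u_i)\ \in\ (0,\pi/2),$$

where all vectors have unit length. Thus $\cos\theta_m$ is the largest cosine measure of $m$ directions.

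**Theorem 2.5** *Let $x^*$ be a resolved refined point of Algorithm 1.*

*(i) Suppose that $f_\Omega=\min_{1\le i\le p}(f_i)_{\Omega_i}$ near $x^*$, where $p\le m$ and, for each $i$, the function $f_i$ is Lipschitz near $x^*$, $x^*\in\Omega_i$ and $T^H_{\Omega_i}(x^*)\neq\emptyset$. Then $x^*$ is Clarke stationary for $f_i$ on $\Omega_i$, for some $i$ with $f_i(x^*)=\lim_kf(x^k)$.*

*Suppose next that $\Omega$ is closed and that $f$ is $L$-Lipschitz near $x^*$.*

*(ii) If $m=\infty$ and $T^H_\Omega(x^*)\ne\emptyset$, then $0\in\partial f_\Omega(x^*)$.*

*(iii) If $n\ge2$, $n+1\le m<\infty$ and $x^*$ is interior to $\Omega$, then $\operatorname{dist}(0,\partial f(x^*))\le L\sin\theta_m$.*

For example, the origin is Clarke stationary for $10|x_2|-|x_1|$ on $\mathbb R^2$, but for neither of the branches $10|x_2|\pm x_1$. Part (i) excludes it as soon as $m=2$. In part (ii), $m^k$ may grow arbitrarily slowly.

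## 3 Three implementations with resolved refined points

This section shows how to enforce (5) in advance. In all three implementations, the mesh indices follow the rules of Sect. 2.1 for successes and failures.

### 3.1 Bounding the anisotropy

A *guard* is a nondecreasing function $\varphi$ on $(0,\infty)$ with $0<\varphi(t)\le t$. The first implementation uses (3) and maintains

$$\Delta^k_{\min}\ge\varphi(\Delta^k_{\max})\qquad\text{for all }k,\tag{7}$$

for a guard such that

$$\lim_{t\downarrow0}\varphi(t)/t^2=\infty.\tag{8}$$

For instance, let $\beta_j=2$, $1\le\gamma<2$ and $g(\rho)=\min\{\rho,\gamma\rho\}$. After a success, update the indices by any rule, let $\bar r$ be the largest one, and raise each of them to at least $\lceil g(\bar r)\rceil$. After a failure, subtract one from each index. Since $g(\rho-1)\le g(\rho)-1$, this maintains (7) with $\varphi(t)=\min\{t,t^\gamma\}$.

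### 3.2 Enlarging the frame

The second implementation starts from any instance satisfying (3) and (4), and keeps its mesh and its update rule. It replaces every $\Delta^k_j$ by $\Delta^k_{\max}$ in the definition of $S^k$, and hence in (5). Only the selected steps need to use this larger frame.

### 3.3 Refining the mesh

The third implementation keeps the anisotropic frames of (3), drops (4), and sets

$$\delta^k_j=(\mu^k)^2/\sqrt n,\qquad\mu^k=\min_{\ell\le k}\Delta^\ell_{\min}.$$

A running minimum is also used by Audet et al. (2024). These meshes are nested, and the anisotropy of the frames is unrestricted.

**Proposition 3.1** *Suppose that the iterates are bounded.*

*(i) In the first two implementations, every refined point is resolved. A refined point exists if the decrements $r^k_j-r^{k+1}_j$ are bounded above.*

*(ii) In the third implementation, $U$ is infinite and every accumulation point of $\{x^k\}_{k\in U}$ is a resolved refined point.*

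*Proof* We begin with the usual lattice argument. If the indices were bounded below, the numbers $\sqrt n\,\delta^k_j$ would take finitely many rational values. All trial points would then lie in $V^0+(q\sqrt n)^{-1}\mathbb Z^n$ for some integer $q$. By boundedness there would be finitely many incumbents, so all late iterations would fail and the indices would tend to $-\infty$. This contradiction gives $\inf_k\Delta^k_{\min}=0$. Since indices decrease only after failures, $U$ is infinite.

In case (ii), it follows that $\mu^k\to0$. Hence $\delta^k\to0$ and $\delta^k_{\max}/\Delta^k_{\min}\le\mu^k\to0$ along the whole sequence.

In case (i), $\Delta^k\to0$ along any refining sequence. The ratio in (5) is at most $(\Delta^k_{\max})^2/\varphi(\Delta^k_{\max})$ in the first implementation and at most $\Delta^k_{\max}$ in the second, so it tends to zero. Each new lowest value of $\Delta^k_{\min}$ follows a failure. With bounded decrements, $\Delta^k_{\min}$ therefore tends to zero along a subset of $U$. So does $\Delta^k_{\max}$, by (7) or (4), and a convergent subsequence is refining. $\square$

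## 4 Limits of the poll

In this section, the sizes are given by (3) with $\beta_j=2$, and the poll rule is arbitrary. The examples are in the spirit of those of Audet (2004) for pattern search.

### 4.1 The anisotropy threshold

**Theorem 4.1** *Let $n\ge2$ and let $\varphi$ be a guard. The following statements are equivalent.*

*(a) Condition (8) holds.*

*(b) There is a rule for choosing $P^k\subseteq x^k+S^k$ under which all refined points are Clarke stationary, for $\Omega=\mathbb R^n$, every locally Lipschitz $f$, every search step and every index update satisfying (7).*

*If (8) fails, a single convex piecewise linear function and a single sequence of indices defeat every poll rule, in a run without search.*

*Proof* Proposition 3.1 and Theorem 2.4 show that (a) implies (b). The proof that refined points are resolved did not use boundedness.

If (8) fails, there is $B>0$ such that $\varphi(t)\le Bt^2$ for arbitrarily small $t$. Round these values of $t$ down to powers of two. By monotonicity, there are integers $0\le c<e_1<e_2<\cdots$ with $2^c\ge4B$ and $\varphi(2^{-e_k})\le2^{c-2e_k}$. For $k\ge1$, set

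$$r^k_2=c-2e_k,\qquad r^k_j=-e_k\quad(j\ne2).$$

Starting from $r^0=0$, these indices decrease strictly and satisfy (7). With $\kappa=2^c\sqrt n$, we have $\Delta^k_2\le\kappa\delta^k_1$ for all $k\ge0$. Let $x^0=0$ and

$$f(x)=\max\{\kappa x_1-x_2,\ x_2-2\kappa x_1,\ -1\}.$$

A mesh step with $f(s)<f(0)=0$ satisfies $\kappa s_1<s_2<2\kappa s_1$. Then $s_1>0$, so $s_1\ge\delta^k_1$ and $s_2>\Delta^k_2$. No such step belongs to $S^k$. Every iteration therefore fails, and the origin is a refined point. It is not stationary, since $f$ is convex and takes negative values. $\square$

### 4.2 A quadratic program for the published update rule

The rule of Audet et al. (2016, Sect. 3.2) subtracts one from every index after a failure. After a success in direction $d$, it adds one to $r^k_j$ when $|d_j|>\|d\|_\infty/n$ or $r^k_j\ge-2$. A safeguard then adds one to any $r^{k+1}_j$ that is less than both $-2$ and $2\max_ir^k_i$.

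This safeguard aims at $\varphi(t)=t^2$ for small $t$, which just misses (8). The next result shows that the rule itself can generate the harmful frames. It allows poll steps to exceed the frame by half a mesh size, in order to include the rounded Householder directions of that paper.

**Proposition 4.2** *Let $a=1/(48\sqrt3)$ and consider*

$$\min\ (x_1-a)^2+(x_2-a)^2+(x_3-1)^2\quad\text{subject to}\quad20(x_1-x_2)\le x_3\le40(x_1-x_2).$$

*Start from $V^0=\{0\}$, use the above update rule, and let the search evaluate $x^k\pm\delta^k_1(1,1,0)$. For any poll steps $s\in\operatorname{diag}(\delta^k)\mathbb Z^3$ with $|s_j|\le\Delta^k_j+\delta^k_j/2$, the iterates converge to $(a,a,0)$. This is a refined point with a nonempty hypertangent cone, and it is not stationary.*

*Proof* We claim that iteration $k$ fails whenever

$$x^k=(\xi,\xi,0),\qquad|a-\xi|\le\delta^k_1/3,\qquad r^k_1=r^k_2\le0,\qquad r^k_3\le2r^k_1+3.\tag{9}$$

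Indeed, $\Delta^k_3\le8\sqrt3\,\delta^k_1$ and $\delta^k_3\le\Delta^k_3/\sqrt3$, so a poll step has $|s_3|\le(8\sqrt3+4)\delta^k_1<20\delta^k_1$. Feasibility requires $0\le20(s_1-s_2)\le s_3\le40(s_1-s_2)$, and $s_1-s_2$ is a multiple of $\delta^k_1$. Hence $s_1=s_2$ and $s_3=0$. Every feasible search or poll step thus changes $\xi$ by a multiple of $\delta^k_1$, which cannot reduce $|a-\xi|$. This proves the claim.

Iterations $0$, $1$ and $2$ satisfy (9). Iteration $3$ is then in the following state, with $\ell=3$:

$$x^k=(\xi,\xi,0),\qquad a-\xi=\tfrac43\delta^k_1,\qquad r^k=(-\ell,-\ell,3-2\ell).\tag{10}$$

Suppose that (10) holds with $\ell\ge3$. The search succeeds in the direction $(1,1,0)$ and leaves $a-\xi=\delta^k_1/3$. Only the first two indices increase, so $r^{k+1}=(1-\ell,1-\ell,3-2\ell)$. Iteration $k+1$ satisfies (9) and gives $r^{k+2}=(-\ell,-\ell,2-2\ell)$. Iteration $k+2$ also satisfies (9), and iteration $k+3$ is in state (10) with $\ell+1$ in place of $\ell$. None of the transitions from iteration $0$ onwards triggers the safeguard.

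By induction, $\Delta^k\to0$ and $x^k\to(a,a,0)$. At this point, $(1,0,30)$ is hypertangent, and the derivative of the objective in that direction is $-60$. $\square$

### 4.3 Polls of bounded size

When the index updates are unrestricted, the constant in Theorem 2.5(iii) is optimal for deterministic polls of $m$ points. In particular, polls of bounded size cannot give the conclusion of Theorem 2.5(ii). The proof uses a resisting oracle.

**Proposition 4.3** *Let $n\ge2$, $n+1\le m<\infty$ and $\omega>0$. Consider a deterministic rule that chooses, from the results of earlier iterations, a set $P^k\subseteq x^k+S^k$ of at most $m$ points. There are isotropic indices and a $(1+\omega)$-Lipschitz function $f$ on $\Omega=\mathbb R^n$ such that the run without search stays at the origin, and $\operatorname{dist}(0,\partial f(0))\ge\sin\theta_m-\omega$.*

*Proof* Write $\theta=\theta_m$. For a unit vector $u$, let

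$$h(x,u)=\cos\theta\,\|x-\langle x,u\rangle u\|-\sin\theta\,\langle x,u\rangle=\|x\|\sin(\angle(x,u)-\theta).$$

This function is 1-Lipschitz in $x$. It satisfies $h(x+tu,u)=h(x,u)-t\sin\theta$ and $|h(x,u)-h(x,u')|\le\|x\|\angle(u,u')$.

Choose equal indices that decrease so fast that $\sqrt n\,\Delta^{k+1}_1\le\exp(-\pi/\omega)\,\delta^k_1$. The steps of $S^k$ have their norms in $I^k=[\delta^k_1,\sqrt n\,\Delta^k_1]$, and these intervals are disjoint.

Start from $V^0=\{0\}$ with $f(0)=0$. Once $P^k$ is chosen, the definition of $\theta_m$ provides a unit vector $u^k$ at an angle of at least $\theta$ from every poll step. Return the values $h(s,u^k)\ge0$, so that the iteration fails.

Now set $u(\rho)=u^k$ on $I^k$ and $u(\rho)=u^0$ above $I^0$. In the gaps, interpolate along shortest arcs at constant speed in $\log\rho$. Then $\angle(u(\rho),u(\rho'))\le\omega|\log(\rho/\rho')|$. The function $f(x)=h(x,u(\|x\|))$ agrees with all returned values. For $0<\|x'\|\le\|x\|$,

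$$|f(x)-f(x')|\le\|x-x'\|+\omega\|x'\|\log(\|x\|/\|x'\|)\le(1+\omega)\|x-x'\|,$$

and $|f(x)|\le\|x\|$, so $f$ is $(1+\omega)$-Lipschitz.

For $x\ne0$ and $u=u(\|x\|)$, the same estimates give

$$f(x+tu)\le f(x)-t(\sin\theta-\omega)+o(t).$$

At the origin, $f(tu(t))=-t\sin\theta$. Hence every Fréchet subgradient at every point has norm at least $\sin\theta-\omega$, and so does every limit of such subgradients. $\square$

## 5 Discussion

The density hypothesis combines two requirements: the frames must contain enough directions, and the poll must use them at the right iterations. One selected point per poll always meets the second. The first holds under (5), and for the standard mesh a guard ensures it exactly when (8) holds.

Some optimality survives without (5). The positive and negative coordinate directions are always exactly attainable, with $t^k=\delta^k_j$. By Theorem 2.3 and (2), every refined point of Algorithm 1 on a continuously differentiable bound-constrained problem therefore satisfies the first-order conditions, whatever the anisotropy.

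The results are asymptotic, and no numerical performance is claimed. The enumeration of the tests is free, and choosing it well is a natural subject for computational work. Proposition 4.3 uses large index decrements, so it leaves open what bounded polls can achieve beyond Theorem 2.5 when the indices change by one unit at a time.

## Appendix: Convergence analysis of MADS with queued polling

The analysis has two steps. The first identifies the polled patterns, and the second turns them into optimality conditions.

**Lemma A.1** *A test that is applicable at infinitely many unsuccessful iterations is eventually closed.*

*Proof* Suppose that such a test $\tau_i$ stays open. At each unsuccessful iteration $k\ge i$ where it is applicable, an open test of smaller index is selected and closed. This can happen at most $i$ times, a contradiction. $\square$

**Lemma A.2** *At a resolved refined point, every pattern is attainable. If the meshes are nested, every rational pattern is exactly attainable.*

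*Proof* Work along a refining sequence satisfying (5). Put $b^k=\min\{1,\Delta^k_{\min}\}$ and $t^k=\sqrt{\delta^k_{\max}b^k}$. Then $t^k\to0$, $\delta^k_{\max}=o(t^k)$ and $t^k=o(b^k)$. Round $t^kz_i$ to a nearest point $s^k_i$ of $\operatorname{diag}(\delta^k)\mathbb Z^n$. Each component changes by at most $\delta^k_{\max}/2$. Hence $s^k_i/t^k\to z_i$, and $s^k_i\in S^k$ for large $k$.

For a rational pattern, choose a positive integer $q$ with $qz_i\in\mathbb Z^n$ for all $i$, and take $t^k=q\delta^k_{\max}$ instead. On nested meshes, $t^kz_i\in\operatorname{diag}(\delta^k)\mathbb Z^n$. By (5), this step lies in $S^k$ for large $k$. $\square$

*Proof of Theorem 2.3* Let $Z$ be attainable along a refining sequence $K$, with length at most $m$. For an integer $\ell\ge1$, put $\varepsilon=1/\ell$. Choose a rational point $y$ and a rational pattern $Z'$ with

$$\|y-x^*\|_\infty\le\varepsilon/2,\qquad\|z'_i-z_i\|_\infty\le\varepsilon/2.$$

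The test $(y,Z',\varepsilon,\varepsilon)$ is applicable at all large $k\in K$. By Lemma A.1, it is closed at some iteration $k_\ell\in U$. At that iteration, the poll set contains points $x^{k_\ell}+s_i$ such that, for some $t\in(0,1/\ell]$,

$$\|x^{k_\ell}-x^*\|_\infty\le2/\ell,\qquad\delta^{k_\ell}_{\max}\le1/\ell,\qquad\|s_i/t-z_i\|_\infty\le2/\ell.$$

Mesh sizes are positive, so the second inequality forces $k_\ell\to\infty$. An increasing subsequence of $\{k_\ell\}$ is then a refining sequence with limit $x^*$ along which $Z$ is polled.

If $Z$ is rational and exactly attainable, the same argument with the test $(y,Z,\varepsilon,0)$ shows that it is exactly polled. The last assertion follows from Lemma A.2. $\square$

The second step begins with a standard consequence of hypertangency.

**Lemma A.3** *Let $f$ be Lipschitz near $x^*\in\Omega$, with $T^H_\Omega(x^*)\ne\emptyset$, and suppose that $x^*$ is not Clarke stationary. There is $z\ne0$ such that, whenever $y^k\to x^*$ in $\Omega$, $0<t^k\to0$ and $s^k/t^k\to z$, we have $f_\Omega(y^k+s^k)<f(y^k)$ for large $k$.*

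*Proof* Take $v\in T^{Cl}_\Omega(x^*)$ with $f^\circ(x^*;v)<0$, and $w\in T^H_\Omega(x^*)$. A nonempty hypertangent cone is the interior of the convex cone $T^{Cl}_\Omega(x^*)$ (Clarke 1983, Theorem 2.4.8). Hence $z=v+\lambda w$ is hypertangent for every $\lambda>0$.

For $y\in\Omega$ near $x^*$ and small $t$, both $y'=y+t\lambda w$ and $y'+tv=y+tz$ are feasible. With $L$ a Lipschitz constant, this gives

$$f^\circ(x^*;z)\le f^\circ(x^*;v)+\lambda L\|w\|.$$

Fix $\lambda$ so that the right side is negative. Then $z\ne0$. For large $k$, hypertangency gives $y^k+s^k\in\Omega$ and $y^k+t^kz\in\Omega$. Lipschitz continuity then gives $f(y^k+s^k)-f(y^k)\le t^k(f^\circ(x^*;z)+o(1))<0$. $\square$

*Proof of Theorem 2.4* (i) If $x^*$ were not stationary, the vector $z$ of Lemma A.3 would be polled at $x^*$, by Lemma A.2 and Theorem 2.3. This contradicts (2).

(ii) Near $x^*$, the set $\Omega$ coincides with $x^*+C$, where $C$ is a finite union of cones $\{w:Aw\le0\}$ with $A$ rational. Let

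$$T=\{v:\ C+v\subseteq C\}.$$

First, $T^{Cl}_\Omega(x^*)\subseteq T$. Indeed, let $v\in T^{Cl}_\Omega(x^*)$ and $w\in C$. The definition of the Clarke cone, applied to the points $x^*+t^\ell w$, gives $v^\ell\to v$ with $w+v^\ell\in C$ for large $\ell$. Since $C$ is closed, $w+v\in C$.

Second, rational vectors are dense in $T$. Consider the finite unions of sets defined by finitely many homogeneous linear equations and strict inequalities with rational coefficients. This class is closed under intersection and complement, and under coordinate projection by Fourier–Motzkin elimination. The complement of $T$ is the projection of $\{(w,v):w\in C,\ w+v\notin C\}$, so $T$ belongs to the class. Each of its pieces is relatively open in a subspace with a rational basis, which proves the density.

Third, for $v\in T$, $w\in C$ and $t>0$, we have $w+tv=t(w/t+v)\in C$. Thus $y+tv\in\Omega$ for all $y\in\Omega$ near $x^*$ and all small $t$. The restriction $y+tv\in\Omega$ in the definition of $f^\circ$ is therefore automatic, and $f^\circ(x^*;\cdot)$ is Lipschitz on $T$.

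Now let $v\in T$ be rational and nonzero. By Lemma A.2 and Theorem 2.3, it is exactly polled. Along the corresponding refining sequence, $x^k+t^kv$ is eventually feasible, and (2) gives $f(x^k+t^kv)\ge f(x^k)$. Hence $f^\circ(x^*;v)\ge0$. This also holds for $v=0$, and it extends to all of $T$ by density and continuity. $\square$

The last theorem uses a form of the classical decrease principle of variational analysis.

**Lemma A.4** *Let $\Omega$ be closed, let $f$ be Lipschitz near $x^*\in\Omega$, and let $0<c<\operatorname{dist}(0,\partial f_\Omega(x^*))$. For all $y\in\Omega$ near $x^*$ and all $t>0$ below a fixed threshold, there is a unit vector $u$ with $f_\Omega(y+tu)\le f(y)-ct$.*

*Proof* The limiting subdifferential is closed under convergence of points, function values and subgradients (Rockafellar and Wets 1998, Proposition 8.7). By compactness, there is thus a neighbourhood of $x^*$ in which no feasible point has a subgradient of norm at most $c$.

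Let the closed ball of centre $y$ and radius $t$ lie in this neighbourhood, and let $w$ minimize $f_\Omega+c\|\cdot-y\|$ on the ball. Suppose that $w$ is interior to the ball. Then zero is a subgradient of this sum at $w$. The sum rule with one Lipschitz term (ibid., Theorem 10.1 and Exercise 10.10) gives an element of $\partial f_\Omega(w)$ of norm at most $c$, a contradiction. Hence $\|w-y\|=t$, and comparison with $y$ gives $f_\Omega(w)+ct\le f(y)$. $\square$

*Proof of Theorem 2.5* By Lemma A.2 and Theorem 2.3, every pattern of length at most $m$ is polled at $x^*$.

(i) Let $f^*$ be the limit of the nonincreasing sequence $f(x^k)$, and let $I=\{i:f_i(x^*)=f^*\}$. Along any refining sequence with limit $x^*$, each late iterate satisfies $x^k\in\Omega_i$ and $f(x^k)=f_i(x^k)$ for some $i$. Some index occurs infinitely often, and any such index belongs to $I$ by continuity. In particular, $I\ne\emptyset$.

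Suppose that $x^*$ is stationary for no branch $i\in I$. Lemma A.3 gives a vector $z_i$ for each of these branches. Take a refining sequence along which $(z_i)_{i\in I}$ is polled, and an index $i\in I$ that occurs infinitely often along it. For the corresponding large $k$,

$$f_\Omega(x^k+s^k_i)\le(f_i)_{\Omega_i}(x^k+s^k_i)<f_i(x^k)=f(x^k),$$

which contradicts (2).

(ii) Suppose that $0\notin\partial f_\Omega(x^*)$, and take $c$ as in Lemma A.4. Choose $v\in T^H_\Omega(x^*)$ and $\varepsilon>0$ such that $y+tw\in\Omega$ whenever $y\in\Omega$, $\|y-x^*\|<\varepsilon$, $\|w-v\|<\varepsilon$ and $0<t<\varepsilon$. Fix $\lambda>0$ with $\lambda L(\|v\|+\varepsilon)<c$.

By compactness, there is a pattern $Z$ such that every point $u+\lambda v$ with $\|u\|=1$ is within $\lambda\varepsilon/2$ of some $z_i$. Since $m=\infty$, this pattern is polled along a refining sequence. For large $k$ in this sequence, apply Lemma A.4 with $y=x^k$ and $t=t^k$ to obtain $u$, and choose $z_i$ accordingly. Then

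$$x^k+s^k_i=(x^k+t^ku)+\lambda t^kw\qquad\text{with }\|w-v\|<\varepsilon.$$

This poll point is feasible, and its value is at most $f(x^k)-ct^k+\lambda t^kL(\|v\|+\varepsilon)<f(x^k)$. This contradicts (2).

(iii) Suppose that $L\sin\theta_m<c<\operatorname{dist}(0,\partial f(x^*))$. Let $u_1,\dots,u_m$ attain $\theta_m$, and set $z_i=\cos\theta_m\,u_i$. For every unit vector $u$, some $i$ satisfies $\langle u,u_i\rangle\ge\cos\theta_m$, and therefore $\|u-z_i\|\le\sin\theta_m$. Along a refining sequence on which this pattern is polled, the points $x^k+s^k_i$ are eventually feasible, and Lemma A.4 gives

$$\min_if(x^k+s^k_i)\le f(x^k)-t^k\,(c-L\sin\theta_m-o(1))<f(x^k)$$

for large $k$. This contradicts (2). $\square$
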